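# The Value of Federation: Minimax Regret of Private Decision-focused Learning with Heterogeneous Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused federated learning (DFFL) aims to let clients benefit from each other's data although they optimize over different feasible sets. Existing theory bounds how far their losses differ, but does not determine the regret a client can reach. We determine it for two clients with bounded linear predictors in dimension $d$ and decisions regularized by a quadratic of weight $\lambda$. A client with $k$ records reaches excess regret about $r=\min\{1,d/\sqrt k\}$ alone. Suppose that a partner has sufficiently many records, protected by differential privacy, a feasible set within Hausdorff distance $\delta$, and costs within $\gamma$. Up to a logarithmic factor, the minimax excess regret is then

$$\min\Big\{r,\ \gamma+\sqrt{r\,\delta/\lambda}\Big\},$$

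provided that sample sizes and communication stay below $e^{d/C}$ for a universal constant $C$. One message and a local correction attain this rate, without a guarantee on running time. The lower bound covers arbitrary interaction and arbitrary output policies. For small $\lambda$ and $\delta/\lambda\ge C/d$, it extends to every decision rule of bias $\lambda$. We also show, without any privacy requirement, that a single shared model needs exponential communication in the worst case to improve on the order $\min\{1,\sqrt{\delta/\lambda}\}$.

## 1 Introduction

Decision-focused learning (DFL) judges a cost predictor by the decisions it induces [3]. An organization with little data would like help from a better-supplied partner, and federated learning (FL) offers such help without pooling records [4]. In DFL, however, the loss depends on the feasible set. The partner has the data but cannot evaluate the client's loss, and the client can evaluate its loss but lacks the data.

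Ziliaskopoulos, Vinel and Wang [1] address this mismatch with RSPO+, which replaces the linear-programming decision by a projection. They prove that feasible sets at Hausdorff distance $\delta$ give projected decisions within $O(\sqrt{\delta/\lambda})$ of each other. They also observe that local training sometimes performs almost as well as federation, and suggest formalizing that regime. Their work leaves open whether $\sqrt{\delta/\lambda}$ limits every algorithm, how much personalization can add, and whether another smoothing would do better.

We answer these questions in a two-client model with bounded linear predictors. Our contributions are as follows:

- **A protocol.** If the partner has enough data, one differentially private message and a local correction give excess regret $\min\{r,\gamma+\sqrt{r\delta/\lambda}\}$, up to a logarithmic factor (Theorem 1). This can be polynomially smaller than the worst-case error of both local training and reuse of the partner's model.
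- **A matching lower bound.** No private protocol with subexponential data and communication improves this order, even with interaction and nonlinear policies (Theorem 2). For small $\lambda$ and $\delta/\lambda\ge C/d$, changing the smoothing does not help either.
- **Barriers without privacy.** Below the order $\min\{1,\sqrt{\delta/\lambda}\}$, finding a shared model takes $e^{\Omega(d)}$ bits in the worst case (Theorem 3). Serving a client with no data takes $\Omega(d^3/\log n)$ bits when the partner has a subexponential number $n$ of records, although the model has only $d^2$ parameters (Theorem 4).

## 2 Related Work

**Decision-Focused Learning and Contextual Optimization.** The closest works are [1, 2]. They bound cross-client discrepancies of the RSPO+ and SPO+ losses, and [2] compares upper bounds for local and federated training. Neither gives a lower bound for all protocols, and we know of no earlier minimax rate for DFFL. Centralized generalization bounds appear in [5]. Our protocol uses a finite difference of optimal values. This device comes from direct loss minimization [6] and perturbation-gradient losses [7], and we use it as a loss on which two different clients nearly agree.

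**Federated Learning under Heterogeneity and Privacy.** For strongly convex losses, Chen et al. [8] show that the better of FedAvg and local training is essentially minimax optimal. Our rate has an intermediate regime that improves on both baselines. The protocol combines private synthetic data [9, 10] with a control-variate correction, as in prediction-powered inference [11]. The client's own records play the role of public data in semi-private learning [12]. Limits of two-party differential privacy are studied in [13] and, for deciding whether to pool data, in [14]. Our lower bound uses the Hellinger method of Bar-Yossef et al. [15] and the direct-sum conditioning of Barak et al. [16].

## 3 Method

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the unit ball of $\mathbb R^d$. Logarithms are natural, and $C$ denotes a sufficiently large universal constant. Proofs are in the Appendix.

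The **target** client holds a feasible set $S$ and $k$ i.i.d. records $(x,c)$ from a distribution $D$. The **source** client holds a feasible set $S'$ and $n$ i.i.d. records from $D'$. The two samples are independent. Each client sees only its own set and records, and both know the numerical parameters.

**Assumption 1 (Bounded instances).** Records lie in $\mathbb B\times\mathbb B$. The sets $S,S'\subseteq\mathbb B$ are nonempty, compact and convex. The predictor class is $\mathcal H=\{\Theta\in\mathbb R^{d\times d}:\|\Theta\|_{\mathrm{op}}\le1\}$, and $0<\lambda\le1$.

**Assumption 2 (Heterogeneity).** The Hausdorff distance satisfies $d_H(S,S')\le\delta$. There is a coupling of $(x,c)\sim D$ and $(x',c')\sim D'$ with $x=x'$ and $\mathbb E\|c-c'\|\le\gamma$.

The RSPO+ decision for a prediction $\hat c$ is the projection $w_S(\hat c)=\Pi_S(-\hat c/\lambda)$. The **excess regret** of a policy $\pi:\mathbb B\to S$ is

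$$\mathcal E(\pi)=\mathbb E_D\big[c^T\pi(x)\big]-\inf_{\Theta\in\mathcal H}\mathbb E_D\big[c^Tw_S(\Theta x)\big].\tag{1}$$

This is a difference of unregularized regrets, since the hindsight optimum cancels.

In a **protocol**, the clients use their own random coins and exchange at most $b$ bits over any number of rounds. The target then outputs a policy. The protocol is **$\varepsilon$-accurate** if $\mathcal E(\pi)\le\varepsilon$ with probability at least $3/4$ on every instance satisfying Assumptions 1 and 2.

The protocol is **$(\alpha,\tau)$-private** if, for all inputs, replacing one source record changes the probability $P$ of any set of transcripts to at most $e^\alpha P+\tau$. The target's records need no protection.

Throughout, we put

$$\rho=\frac\delta\lambda,\qquad r=\min\Big\{1,\frac d{\sqrt k}\Big\},\qquad \boxed{\Delta=\min\big\{r,\ \gamma+\sqrt{\rho r}\big\}},\qquad \Lambda=\log\frac3{\lambda\Delta},$$

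with $r=1$ when $k=0$. We assume $\Delta>0$.

### 3.1 The Secant Loss

Let $F_S(u)=\max_{w\in S}\{u^Tw-\frac\lambda2\|w\|^2\}$ be the Moreau envelope used in [1]. The decision cost $\ell_S(\hat c,c)=c^Tw_S(\hat c)$ is a directional derivative of $F_S$. For $h\in(0,1]$, define the **secant loss**

$$\ell^h_S(\hat c,c)=\frac{F_S(h\lambda c-\hat c)-F_S(-\hat c)}{h\lambda}.$$

**Proposition 1 (Characteristics of the secant loss).** For $\hat c,c\in\mathbb B$:

1. $0\le\ell_S^h-\ell_S\le h/2$.
2. $|\ell_S^h-\ell_{S'}^h|\le5\rho/h$.
3. Both $\ell_S$ and $\ell_S^h$ take values in $[-1,1]$ and are $1/\lambda$-Lipschitz in $\hat c$. Moreover, $\ell^h_S$ is $1$-Lipschitz in $c$.

Thus the decision cost splits into two parts. The source can estimate the secant loss with error about $\gamma+\rho/h$. The remainder has range $h/2$, so the target can estimate it with error about $hr$. Balancing these errors produces $\Delta$.

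### 3.2 The Protocol

If $\Delta=r$, the target minimizes its own empirical decision cost and nothing is sent. Otherwise, set $h=\Delta/r$ and follow Table 1. Here $\widehat{\mathbb E}$ denotes an average over a dataset, and losses are evaluated at $(\Theta x,c)$.

**Table 1:** The two stages of the protocol.

| Stage | Execution | Overview | Communication |
|---|---|---|---|
| (1) Release | source | privately fit synthetic data $\widetilde D$ to the losses $\ell^h_{S'}$ | $\widetilde D$, once |
| (2) Personalization | target | minimize Eq. (2) over $\mathcal H$ | none |

**Release.** Let $\mathcal N\subseteq\mathbb B$ be a $\lambda\Delta$-net with at most $e^{d\Lambda}$ points, and let $M=\lceil d^2\Lambda/\Delta^2\rceil$. The source samples $\widetilde D\in(\mathcal N\times\mathcal N)^M$ with probability proportional to $\exp(-\alpha n\,\mathrm{err}(\widetilde D)/4)$, where

$$\mathrm{err}(\widetilde D)=\sup_{\Theta\in\mathcal H}\big|\widehat{\mathbb E}_{\widetilde D}\,\ell^h_{S'}-\widehat{\mathbb E}_{\mathrm{source}}\,\ell^h_{S'}\big|.$$

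**Personalization.** The target outputs $x\mapsto w_S(\hat\Theta x)$, where $\hat\Theta$ minimizes

$$\widehat{\mathbb E}_{\widetilde D}\,\ell^h_S+\widehat{\mathbb E}_{\mathrm{target}}\big[\ell_S-\ell^h_S\big].\tag{2}$$

The second term is omitted when $r=1$.

**Theorem 1 (Regret of the protocol).** Let $0<\alpha\le1$ and $n\ge Cd^3\Lambda^2/(\alpha\Delta^3)$. The protocol is $(\alpha,0)$-private, sends at most $Cd^3\Lambda^2/\Delta^2$ bits, and is $C\Delta\sqrt\Lambda$-accurate.

The message does not depend on $S$. One release therefore serves every target with the same parameters.

### 3.3 Optimality

A **decision rule of bias $\lambda$** is a measurable map $(S,\hat c)\mapsto w\in S$ with $\hat c^Tw\le\min_{v\in S}\hat c^Tv+\lambda$. Examples include the RSPO+ decision, other bounded regularizers, and perturbed optimizers [17] with suitably scaled noise. For such a rule, excess regret is defined by (1) with that rule in place of $w_S$.

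**Theorem 2 (Lower bound for private protocols).** Let $d\ge C$, and let $K$ be an integer with $d\le K\le e^{d/100}$. Suppose that

$$k,\ n,\ b,\ e^\alpha\le K^{1/20},\qquad \tau\le\frac1{100n}.$$

Put $r_K=\min\{1,\sqrt{d\log K/k}\}$. Every $(\alpha,\tau)$-private, $\varepsilon$-accurate protocol satisfies

$$\varepsilon\ \ge\ \frac1C\min\big\{r_K,\ \gamma+\sqrt{\rho\,r_K}\big\}$$

in each of the following cases:

- **(a)** The rule is the RSPO+ decision. Here the bound holds already for polytopes with at most $dK^2$ vertices.
- **(b)** The rule is any decision rule of bias $\lambda$, with $\lambda\le1/C$ and $\rho\ge C/d$.

Taking $K=\lfloor e^{d/100}\rfloor$ makes $r_K$ comparable to $r$ and gives the main result.

**Corollary 1 (Minimax rate).** Let $d\ge C$, $\alpha\le1$ and $\tau\le1/(100n)$. Suppose that $n$ and $b$ are at least as large as Theorem 1 requires, and that $k,n,b\le e^{d/C}$. For RSPO+ decisions, the best accuracy of an $(\alpha,\tau)$-private protocol lies between $\Delta/C$ and $C\Delta\sqrt\Lambda$.

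**Table 2:** Worst-case excess regret for $\gamma=0$ and $\rho\le1$, up to logarithmic factors, under the conditions of Corollary 1.

| Target's records only | Source's records only | Both |
|---|---|---|
| $r$ | $\sqrt\rho$ | $\min\{r,\sqrt{\rho r}\}$ |

**Remark 1 (When federation helps).** Up to logarithms, federation improves the minimax rate exactly when both $\gamma$ and $\delta/\lambda$ are small compared with $r$. The threshold is $\delta/\lambda$, although the clients' decisions can differ by $\sqrt{\delta/\lambda}$. For example, if $\gamma=0$ and $\sqrt\rho=r$, both baselines have error $r$ and the optimal rate is $r^{3/2}$.

**Remark 2 (The role of smoothing).** In the range of Theorem 2(b), no rule of the same bias has a smaller order of excess regret than quadratic smoothing, up to the factor $\sqrt\Lambda$. An exact LP rule has bias $\lambda$ for every $\lambda>0$. Choosing $\lambda\le\min\{\delta,1/C\}$ gives it the lower bound $r_K/C$ for every $\delta>0$, however small.

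### 3.4 Barriers without Privacy

The projection bound of [1] states that, for $\hat c\in\mathbb B$,

$$\|w_S(\hat c)-w_{S'}(\hat c)\|\le2\sqrt{d_H(S,S')/\lambda}.\tag{3}$$

When $D=D'$, one client's optimal model is therefore $O(\sqrt\rho)$-optimal for the other. The next two results bound the cost of doing better with RSPO+ decisions. In both, $d\ge C$, $d\le K\le e^{d/100}$ and $\delta>0$, and no privacy is required.

**Theorem 3 (A shared model needs exponential communication).** Suppose that two clients have the same known data distribution, and polytopes with at most $4K$ vertices at Hausdorff distance at most $\delta$. They must agree on one $\Theta\in\mathcal H$ that, with probability $3/4$, minimizes their average decision cost to within $\min\{1,\sqrt\rho\}/C$. This requires at least $K/C$ bits in the worst case.

Hence the improvement in Theorem 1 depends on personalization.

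**Theorem 4 (A client without data).** Let $k=0$, $\gamma=0$ and $1\le n\le K^{1/20}$. Every protocol that is $\min\{1,\sqrt\rho\}/C$-accurate satisfies

$$b\ \ge\ \frac{d\log^2K}{C\log(n+1)}.$$

For the largest $K$ and polynomial $n$, this is $\Omega(d^3/\log d)$ bits. At fixed accuracy and fixed $\lambda$, sending a sufficient raw training set costs $O(d^3)$ bits.

## 4 Conclusions

We determined, up to a logarithmic factor, the value of a private partner in decision-focused learning with bounded linear predictors and subexponential resources. Objective heterogeneity enters additively. Feasible-set heterogeneity enters through the geometric mean of $\delta/\lambda$ and the client's own statistical error. The quantity $\sqrt{\delta/\lambda}$ from [1] is the limit for a client without data and for a shared model, and personalization can go below it.

**Limitations.** The results are information-theoretic, and we report no experiments. Both stages of the protocol may take exponential time, and the source sample size in Theorem 1 is not optimized. The hard feasible sets are too complex to transmit within the communication budget. This is necessary, since a target that sends its set removes the mismatch. The lower bound does not cover computational notions of privacy. We also take covariates and decisions to have the same dimension.

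**Broader Impact.** The rate identifies when a private collaboration can improve worst-case decisions. Our privacy guarantee protects the source's records. It does not protect the source's feasible set.

# Appendix

## A Proofs and Derivations

### A.1 Proof of Proposition 1: Characteristics of the Secant Loss

Since $\nabla F_S(u)=\Pi_S(u/\lambda)$,

$$\ell_S^h(\hat c,c)=\int_0^1c^T\,\Pi_S(-\hat c/\lambda+\nu hc)\,d\nu .$$

Projection is monotone and nonexpansive, so the integrand exceeds $\ell_S(\hat c,c)$ by an amount in $[0,\nu h]$. This proves part 1. The formula also gives the range and the Lipschitz bound in $\hat c$. The Lipschitz bound in $c$ follows from the definition, because $\|\nabla F_S\|\le1$.

The function maximized in $F_S(u)$ is $(\|u\|+\lambda)$-Lipschitz on $\mathbb B$. Hence $|F_S(u)-F_{S'}(u)|\le\delta(\|u\|+\lambda)$, as in [1]. The two arguments in $\ell^h_S$ have norms at most $2$ and $1$, which proves part 2. ∎

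### A.2 Proof of Theorem 1: Regret of the Protocol

**Step 1: Uniform deviations.** Let $G(\Theta;x,c)$ take values in an interval of length $R$ and be $2/\lambda$-Lipschitz in $\Theta$ for the operator norm. The class $\mathcal H$ has a $\lambda\Delta$-net of size at most $e^{d^2\Lambda}$. By Hoeffding's inequality and a union bound, $N$ i.i.d. records satisfy

$$\sup_{\Theta\in\mathcal H}|\widehat{\mathbb E}G-\mathbb EG|\le CRd\sqrt{\Lambda/N}+4\Delta\tag{4}$$

with probability at least $0.99$.

If $\Delta=r<1$, apply (4) to $\ell_S$. If $\Delta=r=1$, every policy has excess regret at most $2$. We may therefore assume $\Delta<r$. Then $hr=\Delta$, $\gamma\le\Delta$ and $\rho/h\le\Delta$.

**Step 2: The release.** Replacing one source record changes $\mathrm{err}$ by at most $2/n$. The release is thus the $(\alpha,0)$-private exponential mechanism [9]. There are at most $e^{2d\Lambda M}$ candidates, which gives the message length.

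Dra $M$ records with replacement from the source's dataset and round them to $\mathcal N\times\mathcal N$. Rounding changes each loss by at most $2\Delta$. By (4), some candidate therefore has $\mathrm{err}\le C\Delta$. Comparing sampling weights shows that, with probability at least $0.99$,

$$\mathrm{err}(\widetilde D)\le C\Delta+\frac4{\alpha n}\big(2d\Lambda M+\log100\big)=O(\Delta).$$

Since $n\ge M$, another application of (4) gives $\sup_\Theta|\widehat{\mathbb E}_{\widetilde D}\ell^h_{S'}-\mathbb E_{D'}\ell^h_{S'}|=O(\Delta)$.

**Step 3: The correction.** By Proposition 1, replacing $S'$ by $S$ on both sides costs at most $10\rho/h$. Replacing $D'$ by $D$ costs at most $\gamma$. So the first term of (2) estimates $\mathbb E_D\ell_S^h$ uniformly to within $O(\Delta)$.

If $r=1$, the omitted remainder is at most $h/2=\Delta/2$ in absolute value. Otherwise, (4) with $R=h/2$ shows that the second term of (2) has uniform error $O(hr\sqrt\Lambda+\Delta)$.

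With probability at least $0.97$, Eq. (2) is therefore uniformly within $O(\Delta\sqrt\Lambda)$ of $\mathbb E_D\ell_S$. Its minimizer has excess regret at most twice this error. ∎

### A.3 The Hard Instances

Below, $o(1)$ tends to zero as $d\to\infty$, uniformly in the other parameters. We use three standard facts.

- **(F1)** There is a universal $C_0\ge1$ such that an $N\times N$ matrix with independent centered entries in $[-1,1]$ has operator norm at most $C_0\sqrt N$, with probability at least $1-2e^{-N}$ [18, Theorem 4.4.5].
- **(F2)** Let $\xi_1,\dots,\xi_N$ be independent and centered, each in an interval of length $2$. For a fixed set $W\subseteq[-1,1]^N$ of size at most $2^j$, we have $\mathbb E\max_{w\in W}|N^{-1}\sum_uw_u\xi_u|\le\sqrt{2(j+1)/N}$.
- **(F3)** A protocol has at most $2^b$ transcripts. The probability of transcript $m$ factors as $f_m\,g_m$, where $f_m\in[0,1]$ depends only on the source's input and $g_m\in[0,1]$ only on the target's. Given the transcript and the target's input, the output does not depend on the source's input.

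Put $a=1/C_0$. We assume $\lambda\le a/50000$. For general rules this is a hypothesis. For the RSPO+ rule it loses only a constant, since the decision on $\nu S$ with parameter $\lambda$ is $\nu$ times the decision on $S$ with parameter $\nu\lambda$.

**Predictors.** Let $q=\lfloor d/4\rfloor$. Choose vectors $v_{i,z}\in\{\pm q^{-1/2}\}^q$ for $i\in[q]$ and $z\in[K]$ with two properties:

- Distinct vectors have inner product at most $1/2$ in absolute value.
- For all but an $o(1)$ fraction of $\theta\in[K]^q$, the matrix $V_\theta=[v_{1,\theta_1},\dots,v_{q,\theta_q}]$ has norm at most $C_0$.

A random choice works. The first property fails with probability at most $(qK)^2e^{-q/8}=o(1)$, and the second follows from (F1) and Markov's inequality.

Covariates are indexed by $x=(i,u)\in\mathcal X=[q]\times[K]$, and we call $i$ the *group* of $x$. A *cell* is a pair $g=(x,z)$ with $z\in[K]$. Define the unit vectors

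$$x=\tfrac1{\sqrt2}(e_i,v_{1,u},0),\qquad \omega_g=\tfrac1{\sqrt2}(v_{i,z},v_{1,u},0).$$

Distinct cells satisfy $|\omega_g^T\omega_{g'}|\le3/4$. The matrix $\Theta_\theta=-a\,\mathrm{diag}(V_\theta,I_q,0)$ maps $x$ to $-a\omega_{(x,\theta_i)}$. It belongs to $\mathcal H$ for all but an $o(1)$ fraction of $\theta$.

**Feasible sets.** Take an integer $1\le p\le d/2$ and $\kappa>0$ with $\kappa^2p\le1/4$. Put $\sigma=2000\lambda\kappa^2/a$, so that $\sigma p\le0.01$ and $\sigma\le\kappa$. Let $\iota:\mathbb R^p\to\mathbb R^d$ embed into the last $p$ coordinates, which are orthogonal to every $\omega_g$. Given *tilts* $t_g\in[-1,1]^p$, define

$$S_t=\mathrm{conv}\Big\{\big(\tfrac12+\sigma\,t_g^Ts\big)\omega_g+\kappa\,\iota(s):\ g\text{ a cell},\ s\in\{\pm1\}^p\Big\}\subseteq\mathbb B.$$

Matching the listed points gives

$$d_H(S_t,S_{t'})\le\sigma\max_g\|t_g-t'_g\|_1.\tag{5}$$

The last $p$ coordinates of any point of $S_t$ equal $\kappa s$ for some $s\in[-1,1]^p$, which we call its *position*.

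**Lemma 1 (Decisions follow the tilt).** Let $s$ be the position of the decision on $S_t$ at the prediction $-a\omega_g$. Then

$$\frac1p\big(\|t_g\|_1-t_g^Ts\big)\le\frac1{500}$$

in both of these cases: (a) the RSPO+ rule with $p=1$; (b) any rule of bias $\lambda$ with $\kappa^2p=1/4$. In case (a), $t_g=0$ implies $s=0$.

*Proof.* A listed point $w$ of another cell has $\omega_g^Tw\le\frac34(0.51)<0.39$. Every listed point of cell $g$ has $\omega_g^Tw\ge0.49$.

In case (b), it follows that every $w\in S_t$ with position $s$ satisfies $\omega_g^Tw\le\frac12+\sigma t_g^Ts$. The maximum of $\omega_g^Tw$ is $\frac12+\sigma\|t_g\|_1$. Hence $a\sigma(\|t_g\|_1-t_g^Ts)\le\lambda$, and $a\sigma p=500\lambda$ gives the claim.

In case (a), the decision $w^\star$ maximizes the linear function $(a\omega_g-\lambda w^\star)^Tw$ over $S_t$. Since $0.39a+\lambda<0.49a-\lambda$, it lies on the segment of cell $g$. On this segment, $s$ maximizes

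$$(a-\tfrac\lambda2)\sigma t_gs-\tfrac\lambda2(\sigma^2t_g^2+\kappa^2)s^2 .$$

Comparison with $s=\mathrm{sign}(t_g)$ gives $\frac a2\sigma(|t_g|-t_gs)\le\lambda\kappa^2$, so $|t_g|-t_gs\le10^{-3}$. The last assertion is immediate. ∎

The proof uses only that distinct directions have inner product at most $3/4$.

**A random instance.** Let $\delta>0$, and let $L$ be the least positive integer with $L^2q\log K\ge60k$. Then $1/L$ is comparable to $r_K$, and $L\le2K^{1/40}$. Choose the parameters as follows:

- In case (a), take $p=1$ and $\kappa^2=\min\{1/4,\ aL\rho/200\}$.
- In case (b), take $p=\lceil50/(aL\rho)\rceil$ and $\kappa^2=1/(4p)$. The condition $\rho\ge C/d$ ensures $p\le d/2$.

In both cases, $\kappa^2\le aL\rho/200$ and $\kappa\ge\min\{1,\sqrt{L\rho}\}/C$.

Draw the following independently: a uniform $\theta\in[K]^q$; a uniform $J(x)\in[p]$ for every $x$; and, for every cell $g$ and $j\in[p]$, a Gaussian $A_{g,j}\sim N(0,L^2)$ and a uniform sign $\psi_{g,j}$. Put

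$$B=A+\psi,\qquad \bar\psi=\mathbb E[\psi\mid B]=\tanh(B/L^2).$$

Let $T(v)$ be $\frac L{10}\tanh(v/L^2)$ clipped to $[-1,1]$. This function is $1/(10L)$-Lipschitz.

The target's tilts are $T(B_{g,j})$. The source has the same tilts, except that it has $T(A_{g,j})$ when $g=(x,z)$ and $j=J(x)$. By (5), the two sets are at distance at most $\sigma/(10L)\le\delta$.

Both clients have the same data distribution. The covariate $x=(i,u)$ is uniform on $\mathcal X$, and

$$c=-Y(x)\,\iota(e_{J(x)}),\qquad\text{where } Y(x)=\psi_{(x,\theta_i),J(x)}.$$

We call $Y(x)$ the *label* of the record. A policy with positions $s(x)$ has expected cost $-\kappa\cdot\mathrm{adv}$, where

$$\mathrm{adv}=\frac1{|\mathcal X|}\sum_xs_{J(x)}(x)\,Y(x).$$

**Lemma 2 (A good predictor exists).** With probability $1-o(1)$, we have $\Theta_\theta\in\mathcal H$ and its decisions have $\mathrm{adv}\ge1/(8L)$.

*Proof.* Put $Z=L\bar\psi$ and $H(Z)=\min\{|Z|,10\}-(|Z|-10)_+$. We have $\mathbb EZ^2\le\mathbb EB^2/L^2\le2$. Also $|Z|\ge\tanh1$ whenever $|B|\ge L$, an event of probability at least $0.31$. Using $(|Z|-10)_+\le Z^2/40$, we get

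$$\mathbb EH(Z)\ge0.23-0.05=0.18,\qquad \mathbb EH(Z)^2\le2.$$

The positions chosen by $\Theta_\theta$ depend only on $(B,\theta)$. Given $(B,\theta)$, the summands of $\mathrm{adv}$ are independent. With $g=(x,\theta_i)$, the summand for $x$ has mean

$$\frac1{Lp}\sum_js_j(x)Z_{g,j}\ \ge\ \frac1L\Big(\frac1p\sum_jH(Z_{g,j})-0.02\Big).$$

Here we used Lemma 1 and the inequality $s_jZ_{g,j}\ge10s_jt_{g,j}-(|Z_{g,j}|-10)_+$.

By Chebyshev's inequality, the average of the $H(Z_{g,j})$ is at least $0.17$, except with probability $O(1/K)$. Likewise, $\mathrm{adv}$ is within $0.025/L$ of its conditional mean, except with probability $O(L^2/K)$. Hence $\mathrm{adv}\ge0.125/L$ with probability $1-o(1)$. ∎

### A.4 Proof of Theorem 2: Lower Bound for Private Protocols

Each label is a difference $B-A$, so the two clients together could identify $\theta_i$ from about $\log K$ labels. The target alone needs about $L^2\log K$. The next lemma shows that limited communication cannot close this gap.

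**Lemma 3 (Hidden column).** Fix $U\subseteq[K]$ with $|U|\le L^2\log K/10$, and fix signs $(y_u)_{u\in U}$. Let $A$ be a $K\times K$ matrix with independent $N(0,L^2)$ entries, and let $B=A+\psi$. The entries of $\psi$ are independent uniform signs, except that $\psi_{u,z^\star}=y_u$ for $u\in U$ in one uniformly random column $z^\star$.

If two parties holding $A$ and $B$ exchange $b'$ bits that determine a guess $\hat z$, then

$$\Pr(\hat z=z^\star)\le K^{-1}+4\sqrt L\,(b')^{1/4}K^{-1/8}.$$

*Proof.* Let $P_z$ be the law of the transcript $m$ given $z^\star=z$. Let $P_\varnothing$ be its law when no column is planted. It suffices to bound the average over $z$ of $\mathrm{TV}(P_z,P_\varnothing)$.

*Step 1: A typical column has little influence.* Work without planting, so that the column pairs $(A_z,B_z)$ are i.i.d. with some law $\mu$. Put $R_z=(A_{<z},B_{>z})$ and

$$I_z=I(B_z;m\mid A_z,R_z)+I(A_z;m\mid B_z,R_z).$$

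Given $(A_z,R_z)$, the column $B_z$ is independent of $A_{>z}$. So the first term is at most $I(B_z;m\mid A,B_{>z})$. These bounds sum to $I(B;m\mid A)\le b'$. The second term is symmetric, so $\sum_zI_z\le2b'$.

Fix $z$, and let $Q(\mathbf a,\mathbf b)$ be the law of $(R_z,m)$ when column $z$ is set to $(\mathbf a,\mathbf b)$. Given $R_z$, each party can sample its remaining columns privately. By (F3), the density of $Q(\mathbf a,\mathbf b)$ is a product of a function of $(R_z,m,\mathbf a)$ and a function of $(R_z,m,\mathbf b)$.

Let $Q(\mathbf a,\cdot)$ and $Q(\cdot,\mathbf b)$ be the conditional averages of $Q$ under $\mu$. Pinsker's inequality gives

$$\mathbb E_\mu\,\mathrm{TV}^2\big(Q(\mathbf a,\mathbf b),Q(\mathbf a,\cdot)\big)\le I_z/2,\tag{6}$$

and the same holds with $Q(\cdot,\mathbf b)$.

*Step 2: A path of nearly typical inputs.* Draw $(\mathbf a^0,\mathbf b^0)\sim\mu$. For each $u\in U$, draw an independent uniform time in $[L]$, and make one move at that time:

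- If $\mathbf b^0_u-\mathbf a^0_u=-y_u$, add $2y_u$ to $\mathbf b_u$.
- Otherwise, add $2y_u$ to $\mathbf a_u$.

Let $\mathbf a^l,\mathbf b^l$ be the vectors after time $l$. The crossed pair $(\mathbf a^0,\mathbf b^L)$ has exactly the planted law.

Consider the pairs along the path

$$(\mathbf a^0,\mathbf b^0),\ (\mathbf a^0,\mathbf b^1),\ (\mathbf a^1,\mathbf b^1),\ \dots,\ (\mathbf a^L,\mathbf b^L).$$

Each pair has independent coordinates. A coordinate $u\in U$ has the form $(G+o,\ G+o+e)$, where $G\sim N(0,L^2)$ is independent of $(o,e)$, $|o|\le2$, and $e$ is a sign with $|\mathbb Ee|\le1/L$.

A Gaussian shifted by at most $2$ has a likelihood ratio with second moment at most $e^{4/L^2}$. By convexity, the same holds for mixtures of such shifts. Relative to $\mu$, the coordinate therefore has a likelihood ratio with second moment at most $(1+L^{-2})e^{4/L^2}\le e^{5/L^2}$. For the whole pair, this second moment is at most $e^{5|U|/L^2}\le\sqrt K$.

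By Cauchy–Schwarz and (6), at each pair on the path, the expected distance from $Q$ to either conditional average is at most $(\sqrt K\,I_z/2)^{1/2}$. Consecutive pairs share one argument. The triangle inequality gives

$$\mathbb E\,\mathrm{TV}\big(Q(\mathbf a^0,\mathbf b^0),Q(\mathbf a^L,\mathbf b^L)\big)\le4L\big(\sqrt K\,I_z/2\big)^{1/2}.\tag{7}$$

*Step 3: Crossing the endpoints.* Write $\mathrm{Hel}^2(P,P')=1-\int\sqrt{PP'}$, so that $\mathrm{Hel}^2\le\mathrm{TV}\le\sqrt2\,\mathrm{Hel}$. Applying AM–GM to the two $\mathbf a$-factors of the density gives the inequality of [15]:

$$\mathrm{Hel}^2\big(Q(\mathbf a,\mathbf b),Q(\mathbf a,\mathbf b')\big)+\mathrm{Hel}^2\big(Q(\mathbf a',\mathbf b),Q(\mathbf a',\mathbf b')\big)\le2\,\mathrm{Hel}^2\big(Q(\mathbf a,\mathbf b),Q(\mathbf a',\mathbf b')\big).$$

Apply this to the endpoints of the path. By convexity and (7),

$$\mathrm{TV}(P_z,P_\varnothing)\le\mathbb E\,\mathrm{TV}\big(Q(\mathbf a^0,\mathbf b^0),Q(\mathbf a^0,\mathbf b^L)\big)\le4\sqrt L\,\big(\sqrt K\,I_z/2\big)^{1/4}.$$

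Averaging over $z$ and using $\sum_zI_z\le2b'$ proves the lemma. ∎

**Proof of Theorem 2.** Steps 1 and 2 treat feasible-set heterogeneity, for which we may assume $\delta>0$. They use the random instance above, whose law we call $\mathbb P$. Let $\mathbb P_0$ be the same experiment with the labels in the source's records replaced by independent uniform signs.

**Step 1: The private labels can be replaced by noise.** Replace them one at a time. For one replacement, condition on $\theta$, $J$, all of $A$, the signs $\psi_{(x,z),j}$ with $j\ne J(x)$, and all other records of both clients. This fixes the source's feasible set. The values $Y(x)$ remain independent uniform signs, apart from at most $n+k$ revealed ones.

By (F3), transcript $m$ has probability $f_m(x,y)g_m(\psi)$, where $(x,y)$ is the covariate and label of the record being replaced. Let $f^0_m$ be the value of $f_m$ at one fixed record, and put $\tilde f_m=\min\{f_m,e^\alpha f_m^0\}$. For all $(x,y)$ and $\psi$, privacy and normalization give

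$$\sum_m(f_m-\tilde f_m)(x,y)\,g_m(\psi)\le\tau,\qquad \sum_mf^0_m\,g_m(\psi)=1.$$

Write $\frac12\big(\tilde f_m(x,1)-\tilde f_m(x,-1)\big)=e^\alpha f^0_m\,w_m(x)$, with $|w_m(x)|\le1$. Given $\psi$, the two transcript laws are at total variation distance at most

$$\tau+e^\alpha\max_m\Big|\frac1{|\mathcal X|}\sum_xw_m(x)Y(x)\Big|.$$

The vectors $w_m$ are fixed by the conditioning. By (F2), the expectation is at most

$$\tau+e^\alpha\Big(\sqrt{2(b+1)/K}+(n+k)/K\Big).$$

Summing over the $n$ records shows that the joint law of the instance and the output policy changes by at most $0.01+o(1)$ between $\mathbb P$ and $\mathbb P_0$.

**Step 2: The target's labels do not suffice.** Work under $\mathbb P_0$, and put $\eta=1/(1000L)$. Fix a group $i$. Abbreviate $\psi_{u,z}=\psi_{((i,u),z),J(i,u)}$, and likewise for $A$, $B$ and $\bar\psi$. Let $s_u$ be coordinate $J(i,u)$ of the output policy's position at $(i,u)$. Define

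$$\mathrm{adv}_i=\frac1K\sum_us_u\psi_{u,\theta_i},\qquad \mathrm{score}(z)=\frac1K\sum_us_u\bar\psi_{u,z}.$$

Condition on $B$, $\theta$, $J$, the target's covariates and its coins. The vector $s$ then takes at most $2^{b+k}$ values, and the variables $\psi-\bar\psi$ are independent and centered. By (F2),

$$\mathbb E\,|\mathrm{adv}_i-\mathrm{score}(\theta_i)|\le\sqrt{2(b+k+1)/K}\le\eta.\tag{8}$$

Let $\mathcal L=\{z:\mathrm{score}(z)\ge\eta\}$. By (F1), except with probability $2e^{-K}$, we have $\sum_z\mathrm{score}(z)^2\le C_0^2$, and hence $|\mathcal L|\le C_0^2/\eta^2$. Extend the protocol by giving $J$ to the target and having it announce a uniform element of $\mathcal L$, or an arbitrary column if $\mathcal L$ is empty. The extended protocol uses $b'\le2K^{1/20}$ bits.

Let $U$ be the set of indices $u$ appearing in the target's records from group $i$. The expected number of these records is $k/q\le L^2\log K/60$. By Chernoff's bound, $|U|>L^2\log K/10$ has probability at most $2^{-L^2\log K/10}$.

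Now condition on $J$, the target's records, the other groups, and all entries at coordinates $j\ne J(x)$. Under $\mathbb P_0$, the source's records are merely private coins. What remains is the experiment of Lemma 3 with $z^\star=\theta_i$. Therefore

$$\mathbb P_0(\theta_i\in\mathcal L)\le2^{-L^2\log K/10}+2e^{-K}+\frac{C_0^2}{\eta^2}\Big(K^{-1}+4\sqrt L\,(b')^{1/4}K^{-1/8}\Big)\le\eta.$$

For the last inequality, note that $L^{7/2}(b')^{1/4}K^{-1/8}=O(K^{-1/40})$.

Together with (8), this gives $\mathbb E(\mathrm{adv}_i)_+\le3\eta$. Averaging over groups and applying Markov's inequality yields

$$\mathbb P_0\big(\mathrm{adv}\ge1/(16L)\big)\le0.048 .$$

Combine this with Step 1 and Lemma 2. With $\mathbb P$-probability at least $0.9$, the excess regret is at least

$$\frac\kappa{16L}\ \ge\ \frac1C\min\{r_K,\sqrt{\rho r_K}\}.\tag{9}$$

The same failure probability holds for some fixed instance.

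**Step 3: Objective heterogeneity.** Take $p=1$ and $\kappa=1/2$. Give both clients the set $S_t$ with independent uniform tilts $t_g=\psi_g\in\{\pm1\}$. Put $\beta=\min\{\gamma,r_K/100\}$.

Let the target's labels be signs with conditional mean $\beta Y(x)$, and let the source's labels be uniform signs. They can be coupled with $\mathbb E\|c-c'\|=\beta$. A policy now has cost $-\frac\beta2\mathrm{adv}$. By Lemma 1, the predictor $\Theta_\theta$ has $\mathrm{adv}\ge0.998$.

Given the tilts, only the target's records depend on $\theta$. Given also the other coordinates of $\theta$, they carry at most $k\beta^2/q\le(\log K)/2000$ nats of information about $\theta_i$.

By (F1), except with probability $2e^{-K}$, at most $10^4C_0^2$ columns $z$ satisfy $K^{-1}\sum_us_u\psi_{u,z}\ge0.01$. Fano's inequality for lists bounds the probability that $\theta_i$ is among them by

$$\frac{(\log K)/2000+\log2}{\log\big(K/(10^4C_0^2)\big)}+2e^{-K}\le0.01.$$

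Hence $\mathbb E(\mathrm{adv})_+\le0.02$. With probability at least $0.9$, we have $\mathrm{adv}<1/2$ and $\Theta_\theta\in\mathcal H$, so the excess regret is at least $\beta/5$.

Taking the larger of this bound and (9) proves the theorem. In case (a), the polytopes have at most $2qK^2\le dK^2$ vertices. ∎

### A.5 Proof of Theorem 3: A Shared Model

We use the gap-$\ell_\infty$ theorem of [15]. Given vectors in $\{0,\dots,G\}^K$, two parties need $\Omega(K/G^2)$ bits to distinguish $\ell_\infty$-distance at most $1$ from distance $G$ with error at most $1/16$.

Fix the constant $G=\lceil2\cdot10^6/a\rceil$, and rescale the two inputs to $t,t'\in[-1,1]^K$. Take $p=1$ and $\kappa^2=\min\{1/4,\ a\rho/4000\}$, so that $2\sigma\le\delta$.

Choose $K$ of the directions $\omega_g$, and build $S_t$ on the $2K$ directions $\pm\omega_g$. Use tilt $t_g$ at $\omega_g$ and tilt zero at $-\omega_g$. The untilted set is centrally symmetric. Hence the clients' sets $S_t$ and $-S_{t'}$ are within $2\sigma\le\delta$ of each other.

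Let $x=\pm e_1$ with equal probability, and let $c=-e_d$. For $\hat c=\Theta e_1$, the clients' average cost is

$$-\tfrac14\sum_{\pm}e_d^T\big(w_{S_t}(\pm\hat c)-w_{S_{t'}}(\pm\hat c)\big).$$

If $\|t-t'\|_\infty\le2/G$, then (3) and (5) bound each difference by $2\sqrt{2\sigma/(G\lambda)}\le\kappa/10$. Every predictor then has average cost at least $-\kappa/20$.

If instead $t_g=1$ and $t'_g=-1$ for some $g$, take $\hat c=-a\omega_g$. By Lemma 1, its average cost is at most $-0.49\kappa$.

A $\kappa/5$-optimal shared predictor separates these cases. Each client's cost lies in $[-\kappa,\kappa]$, so evaluating the average to accuracy $\kappa/100$ takes $O(1)$ further bits. Run the protocol twice on $(t,t')$ and twice on $(-t,-t')$. This solves the gap problem with error at most $1/16$, so the protocol uses $\Omega(K)$ bits. ∎

### A.6 Proof of Theorem 4: A Client without Data

Use the random instance of case (a) with $k=0$, so that $L=p=1$. Define $\mathbb P$ and $\mathbb P_0$ as in A.4. Let $E$ be the event that $\mathrm{adv}\ge1/16$ and that each of the $q$ sign matrices $(\psi_{u,z})$ has norm at most $C_0\sqrt K$.

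**Step 1: Success is unlikely with random labels.** Under $\mathbb P_0$, the vector $\theta$ is independent of the sign matrices and the policy. Under the norm bounds, at most $1024C_0^2$ columns in each group have correlation at least $1/32$ with the policy. The event $E$ requires $\theta_i$ to be such a column in at least $q/32$ groups. Thus

$$\mathbb P_0(E)\le2^q\big(1024C_0^2/K\big)^{q/32}\le K^{-q/64}.$$

**Step 2: Changing the labels back.** Condition on $(\theta,A)$. Let $\mathbb E_0$ average over $n$ independent uniform covariates $x_j$ and signs $y_j$. Given $\psi$, transcript $m$ has $\mathbb P$-probability

$$g_m(\psi)\sum_{I\subseteq[n]}\Phi_{m,I}(Y),\qquad \Phi_{m,I}(Y)=\mathbb E_0\Big[f_m\prod_{j\in I}y_jY(x_j)\Big].$$

Its $\mathbb P_0$-probability is $g_m(\psi)\,\mathbb E_0f_m$. We have two bounds:

$$|\Phi_{m,I}|\le\mathbb E_0f_m,\qquad \mathbb E_Y\Phi_{m,I}^2\le(2n/K)^{|I|}.$$

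To obtain the second, expand the square using two independent datasets. A term survives the average over $Y$ only if its $2|I|$ covariates can be matched in equal pairs. This has probability at most $(2|I|-1)!!/|\mathcal X|^{|I|}$.

Put $j_0=\lceil4b/\log K\rceil$. Use the first bound for $|I|\le j_0$ and the second for larger sets. Since $n\sqrt{2n/K}\le K^{-1/4}$, summing over transcripts gives

$$\mathbb P(E)\le(n+1)^{j_0}\,\mathbb P_0(E)+2^b\sum_{j>j_0}K^{-j/4}\le(n+1)^{j_0}K^{-q/64}+2K^{-1/4}.$$

If $b<d\log^2K/(C\log(n+1))$, this is $o(1)$. The norm bounds fail with probability at most $2qe^{-K}=o(1)$. By Lemma 2, the excess regret is then at least $\kappa/16$ with probability $1-o(1)$. Since $\kappa\ge\min\{1,\sqrt\rho\}/C$, the theorem follows. ∎
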